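# The Limit of Power Enhancement in Link-wise Testing for Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two populations of networks are compared, the links that differ usually share nodes. Standard false discovery rate procedures ignore this, while subnetwork tests use it but certify no individual link. We determine how much power the topology can add to link-wise testing, with the sharp constant in the sample size. The differential network may have any number of links, any degrees, and unequal effect sizes. We associate with it a subgraph, called its core, through one minimum cut problem. A single procedure, given no information about the network, controls the false discovery rate under arbitrary dependence and, for independent links, finds almost all of the core. Conversely, no procedure finds appreciably more on all networks with the same degrees and effect sizes. For small differential networks, this remains true even if the network is known up to the labels of its nodes. For a small $d$-regular differential network, the required sample size is that of the Benjamini–Hochberg procedure divided by $d$.

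## 1 Introduction

A brain connectivity study records one network for each subject in two groups, and asks which connections differ. The number of links is quadratic in the number of brain regions and subjects are expensive, so the correction for multiplicity consumes much of the available information. However, altered links are seldom scattered at random. They tend to concentrate on a few regions, and this ought to make them easier to find.

Existing solutions fall into two groups. The first tests every link and controls the false discovery rate (FDR). Xia and Li (2019) developed such a test for samples of network matrices. They enhanced its power with an auxiliary sum statistic, following Xia, Cai and Sun (2020); see also Cai, Sun and Wang (2019). They proved that the enhanced test is asymptotically no less powerful than the original one, but did not determine how large an enhancement is possible. Both of their procedures treat the links as an unstructured list. For such a list, the procedure of Benjamini and Hochberg (1995, BH) is already optimal to first order (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). The second group uses the topology. The network-based statistic of Zalesky, Fornito and Bullmore (2010) and the method of Chen et al. (2015) test whole subnetworks, but make no claim about single links. Rebafka, Roquain and Villers (2022) bridge the two groups under a stochastic block model.

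This leaves a basic question. For an arbitrary and unknown differential network, which links can be discovered with false discovery control, and with how many subjects?

Specifically, let $\mathcal E$ be the set of $q=p(p-1)/2$ links on $p$ regions. We observe independent networks $S_{i,l}=(S_{i,l,e})_{e\in\mathcal E}$, $l=1,\dots,n_i$, identically distributed within each group $i=1,2$. Link $e$ has mean $s_{i,e}$ and variance $\sigma_{i,e}^2$ in group $i$. We test simultaneously

$$H_{0,e}:\ \delta_e=0\quad\text{versus}\quad H_{1,e}:\ \delta_e\ne0,\qquad \delta_e=s_{1,e}-s_{2,e},\quad e\in\mathcal E .$$

The *differential network* is $H=\{e:\delta_e\neq0\}$. It has $m=|H|$ links, and region $u$ has degree $d_u$ in it. The *strength* of a link is

$$\nu_e=\frac{\delta_e^2}{2(\sigma_{1,e}^2/n_1+\sigma_{2,e}^2/n_2)},$$

which is proportional to the sample size. The familiar BH threshold is $\nu_e\approx\log(q/m)$.

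Our answer is as follows. Charge $\log^+\{m/(d_ud_v)\}$ for each link $uv$, and $\log^+(p/m)$ for each region. The discoverable links form the subgraph of $H$ that maximizes total strength minus total charge. We call it the core.

We make three contributions. First, we construct one procedure that finds almost all of the core without knowing $m$, the degrees or the strengths. Its FDR control requires no condition on the dependence among links. Second, we prove a matching lower bound for every differential network. It yields the minimax risk over every parameter space defined through degrees and strengths. Third, we give a polynomial time version for networks that break into small pieces, such as planar networks of bounded degree. The closest earlier results concern the recovery of a planted graph of known shape or from a known family. We compare with them in Section 4.4.

We use the following notation. For $F\subset\mathcal E$, let $V(F)$ be the set of endpoints of $F$, and $d_u^F$ the degree of $u$ in $F$. For a rejection set $R$, let $\mathrm{FDP}=|R\setminus H|/(|R|\vee1)$ and $\mathrm{TPP}=|R\cap H|/m$. Their expectations are the FDR and the power. Write $\log^+x=\max(\log x,0)$, $\ell=\log\log p$ and $n=\min(n_1,n_2)$, and assume $n_1\asymp n_2$. Limits are taken as $p\to\infty$ along an arbitrary sequence of models. The constant $C$ may change from line to line, and depends only on quantities that are held fixed.

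Section 2 gives the conditions, defines the core and computes examples. Section 3 develops the test. Section 4 studies its power and optimality. Section 5 contains all proofs.

## 2 Conditions and Examples

### 2.1 Moment and dependence conditions

Let $X_{i,l,e}=(S_{i,l,e}-s_{i,e})/\sigma_{i,e}$. Our asymptotic results use two conditions.

**(C1)** For a constant $C_0$ and all $i,l,e$, either $\mathsf E\exp(X_{i,l,e}^2/C_0)\le2$ and $\log p=o(n)$, or $\mathsf E\exp(|X_{i,l,e}|/C_0)\le2$ and $\log p=o(n^{1/3})$.

**(C2)** $m\ge1$, and $\nu_{\min}=\min_{e\in H}\nu_e$ satisfies $\nu_{\min}/\log\log p\to\infty$.

Condition (C1) covers normal links, Bernoulli links with means bounded away from 0 and 1, and Poisson links with means bounded away from 0. Condition (C2) allows strengths far below the usual order $\log p$. Neither condition restricts the size or shape of $H$.

For the power gain, but not for FDR control, we also assume one of the following.

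**(D1)** The links of a subject are independent. In this case we put $\Lambda=1$.

**(D2)** For a constant $\Lambda\ge1$ and all $a\in\mathbb R^{\mathcal E}$, $\ \mathsf E\exp(\sum_ea_eX_{i,l,e})\le\exp(\Lambda\|a\|^2/2)$.

For normal data, (D2) says that the correlation matrices of the links have eigenvalues at most $\Lambda$.

### 2.2 The core

Define the link prices and the region price by

$$\tau_{uv}=\log^+\frac{m}{d_ud_v}\quad(uv\in H),\qquad \lambda=\log^+\frac pm .$$

In a random graph with the same degrees as $H$, the link $uv$ appears with probability roughly $\exp(-\tau_{uv})$. So $\tau_{uv}$ is the information needed to name a link once its regions are known. Likewise, $\lambda$ is the information needed to name a region, and this cost is shared by all links at that region.

For $c>0$ and a set $U$ of regions, let

$$\Phi_c(U)=\sum_{e\in H,\ e\subset U}(c\nu_e-\tau_e)_+-\lambda|U| .$$

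This function is supermodular, so it has a largest maximizer $U_c$. It can be computed by a minimum cut, as in Goldberg (1984). The **core** and the **core fraction** are

$$\mathcal K_c=\{e\in H:\ e\subset U_c,\ c\nu_e\ge\tau_e\},\qquad \kappa_c=|\mathcal K_c|/m .$$

The factor $c$ corresponds to multiplying both sample sizes by $c$. For comparison, let $\mathcal B_c=\{e\in H:c\nu_e\ge\log(q/m)\}$ be the set of links above the BH threshold.

### 2.3 Examples

Suppose all links have the same strength. In each case below, $\mathcal K_1=H$ when the strength exceeds $\nu^*$, and $\mathcal K_1$ is empty when the strength is below $\nu^*$.

| Differential network | Threshold $\nu^*$ |
|---|---|
| $m$ disjoint links | $\log(p^2/m)$ |
| cycle of any length | $\log(p/4)$ (length at least 4) |
| star with $m$ links | $(1+1/m)\log(p/m)$ |
| $d$-regular graph on $k$ regions | $\log^+\frac{k}{2d}+\frac2d\log^+\frac{2p}{kd}$ |

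Disjoint links give the BH threshold. For fixed $d$ and $k=p^{\beta+o(1)}$, the last threshold is $\{\beta+2(1-\beta)/d+o(1)\}\log p$, against $\{2-\beta+o(1)\}\log p$ for BH. At $\beta=0$ the ratio is $d$.

In general only part of $H$ is discoverable. Let $m=p^{o(1)}$ and let every strength be $r\log p$. Suppose half of the links form a $d$-regular module and the others are isolated. For $2/d<r<2$, the core fraction is $1/2$, while $\mathcal B_1$ is empty.

## 3 Two-sample Test on Network Data

### 3.1 Test statistics

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/10$. We hold out $h=\lfloor\eta n\rfloor$ subjects from each group. From the remaining $n_i'=n_i-h$ subjects we compute the sample means $\bar S_{i,e}$, the sample variances $\hat\sigma^2_{i,e}$ with divisor $n_i'$, and

$$T_e=\frac{\bar S_{1,e}-\bar S_{2,e}}{(\hat\sigma_{1,e}^2/n_1'+\hat\sigma_{2,e}^2/n_2')^{1/2}} .$$

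We pair the held-out subjects in a fixed order, let $D_{l,e}=S_{1,l,e}-S_{2,l,e}$ for $l\le h$, and compute

$$Q_e=\frac{\sum_lD_{l,e}}{(\sum_lD_{l,e}^2)^{1/2}},\qquad P_e=\min\{1,\,2\exp(-Q_e^2/4)\}.$$

A ratio with zero denominator is set to zero.

### 3.2 Auxiliary lists

The auxiliary information consists of short lists of candidate links. For $F\subset\mathcal E$, define

$$\mathrm{pen}(F)=\sum_{uv\in F}\log^+\frac{|F|}{d_u^Fd_v^F}+|V(F)|\log^+\frac p{|F|},\qquad \mathrm{pen}(\emptyset)=0 .$$

This is the total price that $F$ would have if it were the differential network. For $\theta$ in the grid $\Theta=\{(1+\eta)^j:1\le j\le\log p\}$, let

$$\psi_e^\theta=\min\Big\{\frac{T_e^2}{2\theta},\,4\log p\Big\},\qquad \Psi_\theta(F)=\sum_{e\in F}(\psi_e^\theta-\ell)-\mathrm{pen}(F).$$

Let $L_\theta$ be a maximizer of $\Psi_\theta$. The grid allows for an unknown $\Lambda$.

### 3.3 Simultaneous test

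A list may contain many null links. The held-out subjects are used to remove them.

> **Algorithm 1.** Link-wise inference with topological power enhancement.
>
> *Step 1.* Compute $T_e$ and $P_e$ for all $e$.
>
> *Step 2.* Form the lists $L_\theta$, $\theta\in\Theta$. For $0\le j\le\lceil\log_2q\rceil$, also form the list of the $\min(2^j,q)$ links with the largest $|T_e|$. Denote the nonempty lists by $L^{(1)},\dots,L^{(N)}$.
>
> *Step 3.* Set $w_e=N^{-1}\sum_{j=1}^NI(e\in L^{(j)})/|L^{(j)}|$ and $\Gamma_q=\sum_{j=1}^q1/j$.
>
> *Step 4.* Let $\hat r$ be the largest $r\ge0$ such that at least $r$ links satisfy $P_e\le\alpha w_er/\Gamma_q$. Output $R=\{e:P_e\le\alpha w_e\hat r/\Gamma_q\}$.

**Theorem 1.** *Allow arbitrary dependence among the links in each group.*

*(a) If every null link has the same marginal distribution in the two groups, then $\mathrm{FDR}\le\alpha$ for all $n_1,n_2$ and $p\ge3$.*

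*(b) If only (C1) holds, then $\mathrm{FDR}\le\alpha+1/p$ for all large $p$.*

The condition in (a) is automatic for Bernoulli and Poisson links.

## 4 Power Enhancement

### 4.1 Attained power

**Theorem 2.** *Suppose (C1) and (C2) hold, and $1/\log p\le\alpha<1$. Let $R$ be the output of Algorithm 1.*

*(a) Under (D1) or (D2),*
$$\mathsf E\,|\mathcal K_{(1-\varepsilon)/\Lambda}\setminus R|=o(m).$$
*In particular, for independent links the power is at least $\kappa_{1-\varepsilon}-o(1)$.*

*(b) Under arbitrary dependence, $\mathsf E\,|\mathcal B_{1-\varepsilon}\setminus R|=o(m)$.*

Thus the procedure finds the core, and it retains the BH threshold however the links are correlated.

### 4.2 Optimality

For an array of strengths $\nu=(\nu_e)_{e\in\mathcal E}$, let $\mathsf P_\nu$ be the following model. All entries are independent and normal with variance one. The differences $\delta_e\ge0$ are determined by $\nu_e$, and

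$$s_{1,e}=\frac{n_2\delta_e}{n_1+n_2},\qquad s_{2,e}=-\frac{n_1\delta_e}{n_1+n_2}.$$

Call $\nu'$ a *rewiring* of $\nu$ if the two differential networks have the same multiset of degrees and the same multiset of strengths. For a prior $\Pi$, let $\mathsf P_\Pi$ be the joint law of $\nu'\sim\Pi$ and data drawn from $\mathsf P_{\nu'}$. Procedures may be randomized, and may be designed with knowledge of $\Pi$.

**Theorem 3.** *Fix $\varepsilon,\gamma\in(0,1)$, and let $\nu$ satisfy (C2).*

*(a) There is a prior $\Pi$ on rewirings $\nu'$ of $\nu$, all satisfying $\mathcal K_{1+\varepsilon}(\nu')\supset\mathcal K_{1+\varepsilon}(\nu)$, such that*
$$\sup_R\ \mathsf P_\Pi\{\mathrm{TPP}\ge\kappa_{1+\varepsilon}(\nu)+\gamma,\ \ \mathrm{FDP}\le1-\gamma\}\to0. \tag{1}$$

*(b) If $\log m=o(\nu_{\min})$, then $\Pi$ can be supported on relabelings of the regions of $\nu$. Hence (1) holds under $\mathsf P_\nu$ itself, over all procedures that are equivariant under relabeling of regions.*

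*(c) Over procedures that are equivariant under all permutations of the links, (1) holds under $\mathsf P_\nu$ with $\kappa_{1+\varepsilon}(\nu)$ replaced by $|\mathcal B_{1+\varepsilon}|/m$.*

By (a), a procedure can go beyond the core only if nearly all of its discoveries are false. Part (b) applies, for example, when $m=p^{o(1)}$ and $\nu_{\min}\asymp\log p$. Knowing the exact shape and all effect sizes is then of no first-order value. Part (c) shows that the gain from $\mathcal B$ to $\mathcal K$ is due to the topology.

**Corollary 1.** *Suppose $\log p=o(n)$. Let $\mathcal N$ be any class of arrays that is closed under rewiring and satisfies (C2) uniformly. For every $\varepsilon\in(0,1)$,*

$$1-\inf_{\mathcal N}\kappa_{1+\varepsilon}-o(1)\ \le\ \inf_R\sup_{\nu\in\mathcal N}\mathsf E_\nu(\mathrm{FDP}+1-\mathrm{TPP})\ \le\ 1-\inf_{\mathcal N}\kappa_{1-\varepsilon}+o(1).$$

*Algorithm 1 with $\alpha=1/\log p$ attains the upper bound for every such class.*

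The two bounds differ only by a factor $(1+\varepsilon)/(1-\varepsilon)$ in the sample size.

### 4.3 Computation

We know no efficient way to maximize $\Psi_\theta$ in general. Fix an integer $k$, and replace the lists $L_\theta$ by the following greedy lists, one for each $\theta\in\Theta$ and each power of two $z$ with $1\le z\le q$. Start from $F=\emptyset$. As long as there is a nonempty $M\subset\mathcal E\setminus F$ with $|V(M)|\le k$ and

$$\sum_{e\in M}(\psi_e^\theta-\log z-4\ell)\ \ge\ |V(M)\setminus V(F)|\log^+(p/z), \tag{2}$$

add one such $M$ to $F$. For fixed $k$ this takes polynomial time. Theorem 1 and Theorem 2(b) are unaffected.

**Theorem 4.** *Assume the conditions of Theorem 2(a), with $\nu_{\min}\ge b\log p$ for a constant $b>0$. Suppose that all degrees of $H$ are at most $\log p$, and that deleting at most $\zeta m$ links leaves components with at most $k$ regions. Then the greedy version satisfies*
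$$\mathsf E\,|\mathcal K_{(1-\varepsilon)/\Lambda}\setminus R|\le\{C_1\zeta+o(1)\}m,$$
*where $C_1$ depends only on $\varepsilon$, $\Lambda$ and $b$.*

For unions of modules of bounded size, one can take $\zeta=0$. For forests and planar graphs of bounded degree, any $\zeta>0$ is possible with a large enough $k$ (Lipton and Tarjan, 1980).

### 4.4 Comparison to earlier work

Both algorithms of Xia and Li (2019) are equivariant under permutations of the links. Theorem 3(c) therefore applies to them. Their sum statistic can help when the pooled means are informative, which is not the case under $\mathsf P_\nu$. The two sources of information are compatible, since a list based on the sum statistic can be added in Step 2 without affecting our results.

Sharp recovery thresholds for a submatrix or a single community are due to Butucea, Ingster and Suslina (2015) and Hajek, Wu and Xu (2017). Lee et al. (2025) found the limiting mean squared error for a known graph planted in an Erdős–Rényi graph, when its average degree grows faster than the logarithm of its size. Their answer uses a densest-subgraph decomposition. With equal strengths and negligible link prices, the core is a union of layers of that decomposition. Huleihel (2026) studied exact recovery of a known graph. Hou and Liu (2026) proved an all-or-nothing transition for a Gaussian-weighted graph from a known, uniformly sparse family. The thresholds in the table of Section 2.3 are of this first-moment kind, and we do not claim them individually as new. To our knowledge, what is new is one formula for all sizes, degrees and unequal strengths, together with one valid test that attains it without knowing the shape or family.

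Several of our tools are borrowed. Penalties that satisfy a Kraft inequality come from model selection (Barron, Birgé and Massart, 1999). Screening followed by confirmation on held-out data follows Wasserman and Roeder (2009). Step 4 is the weighted form of the procedure of Benjamini and Yekutieli (2001); see Blanchard and Roquain (2008). The lower bound combines fractional orientations (Hakimi, 1965), switchings (McKay, 1981), and the planting argument of Achlioptas and Coja-Oghlan (2008) as used by Mossel et al. (2022).

The results have limits. The power statements are first-order asymptotics, and we report no numerical study. The lower bound is for independent normal links, and we do not claim that the factor $\Lambda$ is sharp. Outside Theorem 3(b), optimality is relative to rewirings, so a test tailored to one special shape may do better on that shape.

## 5 Supplementary Material: Lemmas and Proofs

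We often use $x\log(y/x)\le y/2$ for $x,y>0$, and $y(y-1)\cdots(y-j+1)\ge(y/3)^j$ for integers $0\le j\le y$. Asymptotic inequalities are asserted for all large $p$.

### 5.1 Two combinatorial lemmas

**Lemma 1.** *Fix $c>0$, and write $U=U_c$ and $\mathcal K=\mathcal K_c$.*

*(i) For any $F\subset\mathcal E$, the sets $M=\mathcal K\setminus F$ and $W=V(M)\setminus V(F)$ satisfy*
$$\sum_{e\in M}\min(c\nu_e,2\log p)\ge\sum_{e\in M}\tau_e+\lambda|W|.$$

*(ii) There are numbers $x_{e,u}\ge0$, for $e\in H\setminus\mathcal K$ and $u\in e$, such that*
$$c\nu_e\le\tau_e+\sum_{u\in e}x_{e,u},\qquad \sum_{e\ni u}x_{e,u}\le\lambda I(u\notin U).$$

*Proof.* For $W'\subset U$, the inequality $\Phi_c(U)\ge\Phi_c(U\setminus W')$ reads

$$\sum_{e\in\mathcal K,\ e\cap W'\ne\emptyset}(c\nu_e-\tau_e)\ge\lambda|W'|. \tag{3}$$

(i) We have $\tau_e+2\lambda\le\log m+2\lambda\le2\log p$. So each $e\in M$ has a nonnegative surplus $\min(c\nu_e,2\log p)-\tau_e$. Call $e\in M$ large if $c\nu_e>2\log p$. A large link has surplus at least $2\lambda$, which pays for both endpoints. Let $W'$ consist of the regions of $W$ that lie on no large link. A core link that meets $W'$ is not in $F$, so it is in $M$ and is not large. By (3), these links pay for $W'$.

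(ii) Let $M\subset H\setminus\mathcal K$ and $W=V(M)\setminus U$. Links of $M$ inside $U$ have $c\nu_e<\tau_e$. Hence
$$\sum_{e\in M}(c\nu_e-\tau_e)_+\le\Phi_c(U\cup W)-\Phi_c(U)+\lambda|W|\le\lambda|W| .$$
Give each link of $H\setminus\mathcal K$ the supply $(c\nu_e-\tau_e)_+$, and each region outside $U$ the capacity $\lambda$. The display is the cut condition for sending every supply to endpoints outside $U$. The max-flow min-cut theorem gives the numbers $x_{e,u}$. ∎

**Lemma 2.** *For each $f\ge1$, $\ \sum_{|F|=f}\exp\{-\mathrm{pen}(F)\}\le72^f$.*

*Proof.* We sum in turn over the vertex set, the degrees and the graph. The sum of $\min(1,f/p)^{|V|}$ over vertex sets $V$ is at most $(1+f/p)^p\le3^f$. Given $V$, there are at most $4^f$ sequences of positive degrees $(y_u)$ with sum $2f$. Given these degrees,
$$\sum_F\prod_{uv\in F}\min\Big(1,\frac{y_uy_v}f\Big)\le\frac1{f!}\Big(\sum_{u<v}\frac{y_uy_v}f\Big)^f\le\frac{(2f)^f}{f!}\le6^f .\qquad∎$$

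### 5.2 Proof of Theorem 1

We first record two standard bounds.

**Lemma 3.** *Assume (C1). Let $X_1,\dots,X_{n'}$, $n'\asymp n$, be independent with mean zero and variance one. Suppose they satisfy the tail bound in (C1), possibly with a larger constant. Fix $A,a>0$.*

*(i) If $\sum_ja_j^2=1$ and $\max_j|a_j|\le C/\sqrt n$, then for $0\le x\le A\sqrt{\log p}$,*
$$\mathsf P\Big(\Big|\sum_ja_jX_j\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{2(1+\eta)}\Big\}.$$

*(ii) With probability at least $1-p^{-4}$, the averages of $X_j$ and of $X_j^2-1$ both lie in $[-a,a]$.*

*Proof.* Taylor expansion gives $\log\mathsf E\exp(tX_j)\le t^2/2+C|t|^3$ for small $|t|$. Hence $\log\mathsf E\exp(\pm x\sum_ja_jX_j)\le x^2/2+Cx^3/\sqrt n$. Since $x/\sqrt n\to0$, Markov's inequality gives (i).

Part (ii) is Bernstein's inequality. In the first case of (C1), it gives a failure probability $C\exp(-n/C)$. In the second case, we first truncate $|X_j|$ at $n^{1/3}$, and obtain $Cn\exp(-n^{1/3}/C)$. ∎

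Call $P$ valid if $\mathsf P(P\le t)\le t$ for all $t\ge0$. For a valid $P$, a number $t>0$ and any random $r\in\{1,\dots,q\}$, summation by parts gives

$$\mathsf E\,\frac{I(P\le tr)}r\le\sum_{j=1}^q\frac{\mathsf P\{(j-1)t<P\le jt\}}j\le t\,\Gamma_q .$$

Condition on the subjects that are not held out. The weights are then fixed and sum to one, and $|R|\ge\hat r$. If $\hat r=0$, nothing is rejected, and links of weight zero are never rejected. Apply the display with $t=\alpha w_e/\Gamma_q$ and sum over null links. This shows that $\mathrm{FDR}\le\alpha$ whenever the null $P_e$ are valid.

(a) For a null link, the $D_{l,e}$ are independent and symmetric. Given their absolute values, Hoeffding's inequality yields $\mathsf P(|Q_e|\ge x)\le2\exp(-x^2/2)$, as in Efron (1969). So $P_e$ is valid.

(b) Let $e$ be null, let $v_e=\sigma_{1,e}^2+\sigma_{2,e}^2$, and let $B_e=\{\sum_lD_{l,e}^2\ge3hv_e/4\}$. Lemma 3 gives $\mathsf P(B_e^c)\le p^{-4}$. For $x^2\le16\log p$ it also gives
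$$\mathsf P(|Q_e|\ge x,B_e)\le2\exp\{-3x^2/(8+8\eta)\}\le2\exp(-x^2/4).$$
Put $\tilde P_e=P_e$ on $B_e\cap\{P_e\ge2p^{-4}\}$, and $\tilde P_e=1$ otherwise. Then $\tilde P_e$ is valid, and $\mathsf P(\tilde P_e\ne P_e)\le3p^{-4}$. Replacing all null $P_e$ by $\tilde P_e$ changes the output with probability at most $3qp^{-4}\le1/p$. ∎

### 5.3 Proofs of Theorems 2 and 4

Put $\Lambda=1$ when no dependence condition is assumed, and let $c=(1-\varepsilon)/\Lambda$. Choose $\theta\in\Theta$ with $\Lambda(1+\eta)^3\le\theta<\Lambda(1+\eta)^4$, and write $\psi_e=\psi_e^\theta$. Let
$$g=\min(3\eta\nu_{\min}/\Lambda,\ 2\log p),$$
so that $g/\ell\to\infty$. Finally, let $\omega_e^2=\sigma_{1,e}^2/n_1'+\sigma_{2,e}^2/n_2'$ and $Z_e=(\bar S_{1,e}-\bar S_{2,e}-\delta_e)/\omega_e$.

**Lemma 4.** *Under (C1) and (C2), the following hold with probability tending to one.*

*(i) $\sum_{e\in H}Z_e^2\le m\ell$, and every $e\in H$ satisfies $\psi_e\ge\min(c\nu_e,2\log p)+g-Z_e^2/(2\eta)$.*

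*(ii) At most $m\ell$ null links have $\psi_e\ge\log(q/m)$.*

*(iii) Under (D1) or (D2), every $F$ with $\Psi_\theta(F)\ge0$ has $|F|\le8m(\log p)/\ell$.*

*Proof.* By Lemma 3(ii), we may work on the event that every ratio $\hat\sigma_{i,e}^2/\sigma_{i,e}^2$ lies between $(1+\eta)^{-1}$ and $1+\eta$.

(i) The first claim follows from Markov's inequality. For the second, note that $\delta_e^2/(2\omega_e^2)\ge(1-\eta)\nu_e$, and that $(x+y)^2\ge(1-\eta)x^2-y^2/\eta$. Therefore
$$\frac{T_e^2}{2\theta}\ge\frac{(1-\eta)^2\nu_e}{\Lambda(1+\eta)^5}-\frac{Z_e^2}{2\eta}\ge c\nu_e+\frac{3\eta\nu_e}\Lambda-\frac{Z_e^2}{2\eta}.$$
Taking the minimum with $4\log p$ gives the claim.

(ii) For a null link,
$$\psi_e\le\xi_e:=\min\Big\{\frac{Z_e^2}{2\Lambda(1+\eta)^2},\ 4\log p\Big\}.$$
Lemma 3(i) gives $\mathsf P(\xi_e\ge y)\le2\exp\{-(1+\eta)y\}$ for all $y\ge0$. So the expected number of null links with $\xi_e\ge\log(q/m)$ is at most $2m$, and Markov's inequality applies.

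(iii) We claim that $\mathsf E\exp(\sum_{e\in F\setminus H}\xi_e)\le C^{|F|}$ for every $F$. Under (D1), this follows from independence and the tail bound just given. Under (D2), the vector $Z$ inherits the bound $\mathsf E\exp\langle a,Z\rangle\le\exp(\Lambda\|a\|^2/2)$. Take $a$ to be $\sqrt t$ times an independent standard normal vector on $F$, and average over $a$. This gives
$$\mathsf E\exp\Big(\frac t2\sum_{e\in F}Z_e^2\Big)\le(1-t\Lambda)^{-|F|/2}.$$
The choice $t\Lambda=(1+\eta)^{-2}$ proves the claim.

By Markov's inequality and Lemma 2,
$$\mathsf P\Big\{\exists F:\sum_{e\in F\setminus H}\xi_e>\mathrm{pen}(F)+\frac{\ell|F|}2\Big\}\le\sum_{f\ge1}\{72C\exp(-\ell/2)\}^f\to0 .$$
Off this event, $\Psi_\theta(F)\le4m\log p-\ell|F|/2$ for all $F$. ∎

Combining Lemma 4(i) with Lemma 1(i) gives the main inequality. For every $F$, with $M=\mathcal K_c\setminus F$ and $W=V(M)\setminus V(F)$,

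$$\sum_{e\in M}\psi_e\ge\sum_{e\in M}\tau_e+\lambda|W|+g|M|-Cm\ell. \tag{4}$$

The next lemma shows that it suffices to place a link on a short list.

**Lemma 5.** *Assume (C1), (C2), $\alpha\ge1/\log p$ and $N\le C\log^2p$. Let $L$ be any one of the lists, possibly chosen at random. Then*
$$\mathsf E\{|(L\cap H)\setminus R|\,I(|L|\le m\log p)\}=o(m).$$

*Proof.* Fix $e\in H$, and let $v_e=\sigma_{1,e}^2+\sigma_{2,e}^2$. Let $\bar D$ and $\hat v$ be the sample mean and variance of the $D_{l,e}$, with divisor $h$. We have $h\delta_e^2/v_e\ge\nu_e/C$. By Chebyshev's inequality and Lemma 3(ii), $|\bar D|\ge|\delta_e|/2$ and $\hat v\le2v_e$ with probability tending to one, uniformly in $e$. On this event,
$$Q_e^2=\frac{h\bar D^2}{\bar D^2+\hat v}\ge\min\Big(\frac h2,\ \frac{h\delta_e^2}{16v_e}\Big).$$
The right side divided by $\ell$ tends to infinity. So the expected number of $e\in H$ with $P_e>(\log p)^{-10}$ is $o(m)$.

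Suppose $|L|\le m\log p$, and let $G=\{e\in L\cap H:P_e\le(\log p)^{-10}\}$. If $|G|<m/\log p$, losing $G$ costs $o(m)$. Otherwise, every $e\in G$ satisfies
$$\alpha w_e|G|/\Gamma_q\ge(\log p)^{-6}/C\ge P_e .$$
Then $\hat r\ge|G|$, and so $G\subset R$. ∎

**Proof of Theorem 2(a).** Work on the event of Lemma 4, and let $L=L_\theta$. Since $\Psi_\theta(L)\ge\Psi_\theta(\emptyset)=0$, we have $f:=|L|\le m\log p$. Let $M=\mathcal K_c\setminus L$, $j=|M|$ and $W=V(M)\setminus V(L)$, and suppose $j\ge1$. As $L$ is a maximizer,

$$\sum_{e\in M}(\psi_e-\ell)\le\mathrm{pen}(L\cup M)-\mathrm{pen}(L). \tag{5}$$

We bound the right side in three parts.

* The regions of $V(L)$ become no more expensive. Degrees only increase, so the total price of the links of $L$ rises by at most $f\log(1+j/f)\le j$, or by zero if $f=0$.

* A link $uv\in M$ costs at most $\tau_{uv}+\log(2\log p)+\log(d_u/d_u^M)+\log(d_v/d_v^M)$, because $f+j\le2m\log p$. Summed over $M$, the last two terms give $\sum_ud_u^M\log(d_u/d_u^M)\le\sum_ud_u/2=m$.

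* A region of $W$ costs at most $\lambda+\log(m/j)$, and $|W|\log(m/j)\le2j\log(m/j)\le m$.

So the right side of (5) is at most $\sum_{e\in M}\tau_e+\lambda|W|+Cm\ell$. Comparing with (4) gives $gj\le Cm\ell$, and hence $j=o(m)$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2(b).** Take $\Lambda=1$ and $A=\{e:\psi_e\ge\log(q/m)\}$. By Lemma 4(ii), $|A|\le m(1+\ell)$. By Lemma 4(i), a link of $\mathcal B_c\setminus A$ has $Z_e^2>2\eta g$, and there are at most $m\ell/(2\eta g)=o(m)$ such links. The set $A$ consists of the links whose $|T_e|$ reach a certain level. It is therefore contained in one of the ranked lists of Step 2, of size at most $2m(1+\ell)\le m\log p$. Apply Lemma 5. ∎

**Proof of Theorem 4.** Work on the event of Lemma 4. Take $z\in(m/2,m]$ and let $\lambda_z=\log^+(p/z)\le\lambda+\log2$. Summing (2) over the steps shows that, at all times,
$$\sum_{e\in F}\psi_e\ge|F|(\log z+4\ell)+\lambda_z|V(F)|.$$
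Suppose $|F|$ exceeds $m\log p$ at some step. At the first such step, $z\le|F|\le m\log p+k^2$, so
$$\mathrm{pen}(F)\le|F|(\log z+2\ell)+\lambda_z|V(F)|.$$
Then $\Psi_\theta(F)\ge0$, which contradicts Lemma 4(iii). The final list $F$ therefore has at most $m\log p$ links.

Let $M=\mathcal K_c\setminus F$ and $W=V(M)\setminus V(F)$. Remove from $M$ the deleted links, which have total score at most $4\zeta m\log p$. The rest splits into vertex-disjoint pieces with at most $k$ regions, and each piece violates (2). The degree bound gives $\tau_e\ge\log m-2\ell$. Summing over the pieces,
$$\sum_{e\in M}\psi_e\le\sum_{e\in M}\tau_e+\lambda|W|+4\zeta m\log p+Cm\ell .$$
By (4), $g|M|\le4\zeta m\log p+Cm\ell$. Since $g\ge\min(3\eta b/\Lambda,2)\log p$, Lemma 5 completes the proof. ∎

### 5.4 Proofs of Theorem 3 and Corollary 1

**Lemma 6.** *Let $\Pi$ be a finitely supported prior on arrays $\nu'$ with $m$ nonzero entries, which satisfy (C2) uniformly. Suppose these arrays all agree and are nonzero on a fixed set $K$. Let $G(\nu')$ be the support of $\nu'$ outside $K$. Suppose that for a constant $c>1$, every $\nu'$ in the support of $\Pi$, and every $M\subset G(\nu')$,*

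$$\Pi\{\nu'':M\subset G(\nu'')\}\le\exp\Big(-c\sum_{e\in M}\nu'_e+Cm\ell\Big). \tag{6}$$

*Then for each fixed $\gamma\in(0,1)$,*
$$\sup_R\mathsf P_\Pi(\mathrm{TPP}\ge|K|/m+\gamma,\ \mathrm{FDP}\le1-\gamma)\to0 .$$

*Proof.* The standardized differences of the full sample means on $\mathcal E\setminus K$ are sufficient for $\nu'$. They have the form $Y_e=\sqrt{2\nu'_e}+Z_e$, with independent standard normal $Z_e$. Let
$$\mathcal L_{\nu''}=\prod_{e\in G(\nu'')}\exp\big(\sqrt{2\nu''_e}\,Y_e-\nu''_e\big),\qquad \bar{\mathcal L}=\int\mathcal L_{\nu''}\,d\Pi(\nu'').$$
Under $\mathsf P_\Pi$, the vector $Y$ has density $\bar{\mathcal L}$ with respect to pure noise. Hence $\mathsf P_\Pi(\bar{\mathcal L}\le1/\ell)\le1/\ell$. Also, the event $A=\{\sum_{e\in G(\nu')}Z_e^2\le m\ell\}$ has probability at least $1-1/\ell$.

Fix $\nu'$ and $\nu''$, and let $M=G(\nu')\cap G(\nu'')$ and $a=(c-1)/2$. On $A$, the factors of $\mathcal L_{\nu''}$ indexed by $M$ have product at most
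$$\exp\Big(\sum_{e\in M}Y_e^2/2\Big)\le\exp\Big\{(1+a)\sum_{e\in M}\nu'_e+Cm\ell\Big\}.$$
The other factors involve only null coordinates of $\nu'$, and their product has mean one under $\mathsf P_{\nu'}$.

Now draw $\nu''$ from the posterior, whose density with respect to $\Pi$ is $\mathcal L_{\nu''}/\bar{\mathcal L}$. Sum over the at most $2^m$ possible intersections $M$, and use (6). With $\nu_{\min}$ the smallest strength in the support of $\Pi$, for each fixed $t>0$,
$$\mathsf P\{|G(\nu')\cap G(\nu'')|\ge tm\}\le\frac2\ell+\ell\,2^m\exp(-atm\nu_{\min}+Cm\ell)\to0 .$$
Let $\pi_e$ be the posterior probability that $e\in G(\nu')$. Given the data, $\nu'$ and $\nu''$ are independent and identically distributed. Hence
$$\mathsf E\sum_e\pi_e^2=\mathsf E|G(\nu')\cap G(\nu'')|=o(m).$$

The event in the lemma implies $|R\cap G(\nu')|\ge\gamma m$ and $|R|\le m/\gamma$. By the Markov and Cauchy–Schwarz inequalities, its probability is at most
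$$\frac1{\gamma m}\,\mathsf E\Big\{I(|R|\le m/\gamma)\sum_{e\in R}\pi_e\Big\}\le\frac1{\gamma m}\Big(\frac m\gamma\Big)^{1/2}\Big(\mathsf E\sum_e\pi_e^2\Big)^{1/2}\to0 .$$
This bound does not depend on $R$. ∎

**Proof of Theorem 3(a).** Let $c=1+\varepsilon$, $U=U_c$, $K=\mathcal K_c$ and $G=H\setminus K$. We construct a prior that satisfies (6). Rewiring will supply the link prices, and relabeling will supply the region prices.

*Step 1: types.* For $u\in V(H)$, let its *level* $\bar d_u$ be the smallest power of two that exceeds $d_u$. Then $d_u+1\le\bar d_u\le2d_u$, and there are at most $B=\lfloor\log_2p\rfloor+1$ levels. For any two regions with levels, put $\bar\tau_{uv}=\log^+\{m/(\bar d_u\bar d_v)\}$. On $H$ we have $\tau_e\le\bar\tau_e+\log4$.

Orient each $e\in G$ arbitrarily, from a tail $e^-$ to a head $e^+$. Take $x_{e,u}$ from Lemma 1(ii). The *type* of $e$ is the triple $(\bar d_{e^-},\bar d_{e^+},\lfloor x_{e,e^+}\rfloor)$. There are $J\le C\log^3p$ possible types. For a type $t$, let $m_t$ be its number of links and $\Delta_t$ the product of its two levels.

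*Step 2: rewiring.* Consider the type-preserving permutations $\pi$ of $G$ for which the pairs $\{e^-,(\pi e)^+\}$, $e\in G$, together with $K$, form a graph without loops or repeated links. The identity is one of them. Choose $\pi$ uniformly among them. We say that $e$ *carries* the pair $\{e^-,(\pi e)^+\}$, and we give this pair the strength $\nu_e$ and the type of $e$. Let $G_\pi$ be the set of these pairs. Every region keeps its degree.

We claim that, for every set $M$ of at most $m$ pairs of regions in $V(H)$,

$$\mathsf P(M\subset G_\pi)\le\exp\Big(-\sum_{e\in M}\bar\tau_e+Cm\ell\Big). \tag{7}$$

We may discard the pairs with $\bar\tau_e=0$. Prescribe an orientation and a compatible type for each remaining pair, which can be done in at most $(2J)^m$ ways. Condition on the presence of some of the prescribed pairs, $i<m_t$ of which have type $t$. We show that a further prescribed pair $u\to v$ of type $t$ is present with conditional probability at most $4\Delta_t/(m_t-i)$.

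This is trivial if $m_t-i<4\Delta_t$, so assume otherwise. Take a $\pi$ that satisfies the conditioning and in which some $e$ of type $t$ carries $u\to v$. Choose $e'$ of type $t$, carrying $u'\to v'$, such that in the graph $K\cup G_\pi$:

* $e'$ carries none of the conditioned pairs;
* $v'$ is neither $u$ nor a neighbor of $u$;
* $u'$ is neither $v$ nor a neighbor of $v$.

Each of the last two requirements excludes at most $\bar d_u\bar d_v=\Delta_t$ choices. So at least $m_t-i-2\Delta_t\ge(m_t-i)/2$ choices remain. Exchanging $\pi e$ and $\pi e'$ replaces the two pairs by $u\to v'$ and $u'\to v$. The new permutation is admissible and satisfies the conditioning. It arises in this way at most $d_ud_v\le\Delta_t$ times, because $e$ has tail $u$ and $e'$ now carries a pair with head $v$. Double counting bounds the conditional probability by $2\Delta_t/(m_t-i)$.

Suppose $j_t\le m_t$ pairs are prescribed to have type $t$. Multiplying the conditional bounds shows that the prescription has probability at most
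$$\prod_t\Big(\frac{12\Delta_t}{m_t}\Big)^{j_t}\le12^m\exp\Big(-\sum_{e\in M}\bar\tau_e+\sum_tm_t\log\frac m{m_t}\Big).$$
Finally,
$$\sum_tm_t\log\frac m{m_t}\le m\log J+\sum_tm_t\log\frac{m/J}{m_t}\le m\log J+m/2 .$$
Since $\log J\le C\ell$, this proves (7).

*Step 3: relabeling.* If $p<4Bm$, then $\lambda\le C\ell$, and we do not relabel. Otherwise $\lambda>0$, so $U\subset V(H)$, and at least $p/2$ regions lie outside $V(H)$. For each level, form a block from the regions of $V(H)\setminus U$ with that level and $\lfloor p/(2B)\rfloor\ge p/(4B)$ regions outside $V(H)$. Make the blocks disjoint, and assign each added region the level of its block. Permute each block uniformly at random, independently of the other blocks and of $\pi$.

Let $\Pi$ be the law of the resulting array. Every array in its support is a rewiring of $\nu$ and agrees with $\nu$ on $K$. Relabeling preserves levels, and hence preserves $\bar\tau$.

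Let $M\subset G(\nu')$ for some $\nu'$ in the support, and let $w=|V(M)\setminus U|\le2m$. In the relabeled case, the preimages of these $w$ regions in $V(H)\setminus U$ can be chosen in at most $(2m)^w$ ways. Each choice has probability at most $(12B/p)^w$. Apply (7) to the preimage of $M$. This gives

$$\Pi\{\nu'':M\subset G(\nu'')\}\le\exp\Big(-\sum_{e\in M}\bar\tau_e-\lambda w+Cm\ell\Big). \tag{8}$$

In the case without relabeling, (8) follows from (7), since $\lambda w\le Cm\ell$.

*Step 4: the prices exceed the strengths.* Since $e$ and $\pi e$ have the same type, Lemma 1(ii) gives
$$c\nu_e\le\bar\tau_e+x_{e,e^-}+x_{\pi e,(\pi e)^+}+3 .$$
Here $\bar\tau_e$ is also the value of $\bar\tau$ at the pair that $e$ carries. Sum over the $e$ that carry the pairs of $M$. Each number $x_{e',u}$ occurs at most once, and only if $u$ is an endpoint of one of these pairs before relabeling. Hence

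$$c\sum_{e\in M}\nu'_e\le\sum_{e\in M}\bar\tau_e+\lambda w+3|M|. \tag{9}$$

Together, (8) and (9) give (6), and Lemma 6 gives (1).

*Step 5: the core is retained.* The array $\nu'$ has the same $m$ as $\nu$, the same degrees on $U$, and the same strengths on $K$. Let $\Phi'_c$ be its objective, with largest maximizer $U'$. Applying (3) with $W'=U\setminus U'$ gives $\Phi'_c(U\cup U')\ge\Phi'_c(U')$. Thus $U\subset U'$, and so $K\subset\mathcal K_c(\nu')$. ∎

**Proof of Theorem 3(b).** Repeat the construction with $\pi$ equal to the identity. Then (8) holds without the sum of the $\bar\tau_e$. In (9), that sum is at most $|M|\log m\le(\varepsilon/2)\sum_{e\in M}\nu'_e$. So (6) holds with $c=1+\varepsilon/2$, and Lemma 6 applies. For an equivariant procedure, the law of $(\mathrm{FDP},\mathrm{TPP})$ is the same at every relabeling of $\nu$. ∎

**Proof of Theorem 3(c).** Let $c=1+\varepsilon$ and $K=\mathcal B_c$. If $K=H$, there is nothing to prove. Otherwise, let $\Pi$ permute the entries of $\nu$ outside $K$ uniformly at random. For $M\subset G(\nu')$,
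$$\Pi\{\nu'':M\subset G(\nu'')\}\le\Big(\frac{m-|K|}{q-|K|}\Big)^{|M|}\le\Big(\frac mq\Big)^{|M|}\le\exp\Big(-c\sum_{e\in M}\nu'_e\Big).$$
Lemma 6 and equivariance give the result. ∎

**Proof of Corollary 1.** The model $\mathsf P_\nu$ satisfies (C1) and (D1). So the upper bound follows from Theorems 1(a) and 2(a), which hold along every sequence in $\mathcal N$.

For the lower bound, choose $\nu\in\mathcal N$ whose $\kappa_{1+\varepsilon}$ is within $o(1)$ of the infimum. The prior of Theorem 3(a) is supported in $\mathcal N$. Outside the event in (1), we have $\mathrm{FDP}+1-\mathrm{TPP}\ge1-\kappa_{1+\varepsilon}(\nu)-\gamma$. Take expectations, and let $\gamma\to0$. ∎
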